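\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\eE{\mathbb E}
\def\pP{\mathbb P}
\def\bS{\mathbf S}
\def\bX{\mathbf X}
\def\bY{\mathbf Y}
\def\bZ{\mathbf Z}
\def\bW{\mathbf W}
\def\bV{\mathbf V}
\def\bN{\mathbf N}
\def\bhS{\hat{\mathbf S}}
\def\RG{R_{\mathrm{Gauss}}}
\allowdisplaybreaks

\begin{document}
\title{Common Reconstruction with Fading Known Only at the Receiver: The Exact Gaussian Trade-off at Low Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message is sent over the real channel $Y=GX+S+Z$, and the two terminals must agree on a reconstruction of the Gaussian state $S$, which the transmitter knows non-causally. Ramachandran gave a rate--distortion formula for this problem when both terminals know the fading $G$. We ask how far that formula, taken with constant power, survives when only the receiver knows $G$. For Rayleigh fading we prove that it is the exact trade-off, at every power, whenever the distortion is at most half of the smaller of the state and noise variances. For any ergodic fading with finite nonzero second moment, Gaussian coding is optimal when the distortion is at most half the state variance and at most $\delta$ times the noise variance, where $\delta>0$ depends only on the marginal fading law. Two constructions for Rayleigh fading show that neither restriction can be removed. One beats every jointly Gaussian choice once the distortion is close enough to the state variance. The other beats them by an unbounded amount as the noise vanishes.
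\end{abstract}

\section{Introduction}
A transmitter that knows the state of a channel in advance can code against it. Gel'fand and Pinsker~\cite{gp} found the resulting capacity for discrete channels, and Costa~\cite{costa} showed that an additive Gaussian state then costs nothing. Sutivong \emph{et al.}~\cite{sutivong} also required the receiver to estimate the state. Steinberg~\cite{steinberg} added the common reconstruction (CR) constraint, under which the transmitter must know that estimate exactly. A Gaussian broadcast version is treated in~\cite{bc}. Ramachandran~\cite{source} recently considered CR over a fading Gaussian channel whose gain is known at both ends.

Far less is known when the transmitter does not see the fading, even without CR. When the fading multiplies both input and state, Bennatan and Burshtein~\cite{bb} showed that Gaussian distributions are best among linear assignments, and Zhang, Kotagiri and Laneman~\cite{zkl} showed that Costa's scheme is asymptotically lossless at high and low power. When the fading multiplies only the state, Rini and Shamai~\cite{rs} found the capacity to within a gap for several classes of fading laws, which do not include the Rayleigh law. The obstacle is that the auxiliary variable in the Gel'fand--Pinsker formula need not be Gaussian.

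This paper starts from a feature of the formula in~\cite{source}. If its power and its three coding parameters are held constant over the fading, it is the rate of a code whose transmitter never uses the fading. One may therefore ask whether it is the optimal trade-off for such a transmitter. The covariance argument of~\cite{source} does not settle this, as explained at the end of Section~\ref{sec:range}.

Our principal result is a converse proving that Gaussian coding is optimal at low distortion, on a range that does not shrink as the power grows (Theorem~\ref{thm:main}). For Rayleigh fading the range is $D\le\frac12\min\{Q,\sigma_z^2\}$, where $Q$ and $\sigma_z^2$ are the state and noise variances, and the optimal rate there is the constant-power formula of~\cite{source}. We know of no earlier exact trade-off for this model with a continuous fading law. Theorem~\ref{thm:limits} shows that for Rayleigh fading the formula can be beaten when $D$ is close to $Q$, and also when $\sigma_z^2$ is small enough with the other parameters fixed.

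The converse lower-bounds an average of output entropies in terms of the entropy of the state. A related step, based on the joint entropy of two outputs, appears in the compound-channel bounds of Khisti \emph{et al.}~\cite{khisti}. To handle a continuum of gains we adapt the Fisher-information proof of the entropic Brascamp--Lieb inequality due to Carlen and Cordero-Erausquin~\cite{cc}; see~\cite{ajn} for a combination of that inequality with the entropy power inequality. Matrices whose trace is an entropy are also used by Shenfeld~\cite{shenfeld}. The new ingredient is Lemma~\ref{lem:key}, which allows unbounded gains and arbitrary dependence between input and state.

\emph{Notations:} Boldface letters are vectors, logarithms are natural, and $x^+=\max\{x,0\}$. The symbol $\preceq$ is the positive semidefinite order. The vectors $\bN$ and $\bN'$ are standard Gaussian and independent of everything else.

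\section{Channel Model and Key Results}\label{sec:sys}
The channel is
\begin{equation}
Y_i=G_iX_i+S_i+Z_i,\qquad i=1,\dots,n. \label{eq:model}
\end{equation}
The $S_i$ are i.i.d.\ $\mathcal N(0,Q)$ and the $Z_i$ are i.i.d.\ $\mathcal N(0,\sigma_z^2)$. Each $G_i$ has the law of a real variable $G$ with $0<\eE G^2<\infty$. The fading process is either stationary and ergodic, or constant on blocks of a fixed length and i.i.d.\ across blocks. The message $M$ is uniform on $\lceil e^{nR}\rceil$ values, with $R\ge0$. The message, state, noise and fading are mutually independent. The variances $Q,\sigma_z^2$ and the power $P$ are positive.

\begin{defn}
In an $(n,R,D,\epsilon)$ scheme, a possibly randomized transmitter maps $(M,\bS)$ to $(\bX,\bhS_{enc})$, and the receiver maps $(\bY,G^n)$ to $(\hat M,\bhS_{dec})$. They must satisfy
\begin{gather*}
\eE\|\bX\|^2\le nP,\qquad \eE\|\bS-\bhS_{dec}\|^2\le n(D+\epsilon),\\
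\pP(\hat M\ne M)\le\epsilon,\qquad \pP(\bhS_{dec}\ne\bhS_{enc})\le\epsilon .
\end{gather*}
The pair $(R,D)$ is achievable if, for each $\epsilon>0$, such schemes exist with arbitrarily large $n$.
\end{defn}

This is the model of~\cite{source} with the fading withheld from the transmitter. For $0<D\le Q$ and real $a,\beta$, put
\begin{equation}\label{eq:defs}
\begin{gathered}
p=P-a^2(Q-D)-\beta^2D,\qquad c=a(Q-D)+\beta D,\qquad b=1+\beta G,\\
v=\sigma_z^2+Db^2,\qquad
\Sigma=PG^2+2cG+Q+\sigma_z^2=v+(Q-D)(1+aG)^2+pG^2 .
\end{gathered}
\end{equation}
The \emph{Gaussian rate} is
\begin{equation}
\RG(D)=\max_{(a,\beta):\,p\ge0}\ \frac12\,\eE\log\frac{D\,\Sigma}{Q\,v}. \label{eq:RG}
\end{equation}
When $p=0$, the substitution
\begin{equation}
\rho_1=a\sqrt{(Q-D)/P},\qquad \rho_2=\beta\sqrt{D/P} \label{eq:rho}
\end{equation}
turns the objective into the expression $\eE_G[R(\rho_1,\rho_2,D)]$ of~\cite{source} with $P(G)\equiv P$. If $G\ge0$ and $D<Q$, every maximizer has $p=0$, by~\eqref{eq:kkt} below.

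We call the Gaussian rate \emph{exact at $D$} if every $(R,D)$ with $0\le R<\RG(D)$ is achievable and no $(R,D)$ with $R>\RG(D)$ is achievable.

\begin{theorem}\label{thm:main}
There is a $\delta>0$, depending only on the law of $G$, such that for all $P,Q,\sigma_z^2$ the Gaussian rate is exact at every
\[
0<D\le\min\{Q/2,\ \delta\sigma_z^2\}.
\]
For Rayleigh fading, with density $2ge^{-g^2}$ on $g\ge0$, one can take $\delta=1/2$.
\end{theorem}

For $D<Q$, the Gaussian rate increases continuously from a negative value to infinity as $P$ goes from $0$ to $\infty$. On its range of $D$, Theorem~\ref{thm:main} therefore gives the least power needed for \emph{every} rate $R\ge0$. It also shows that the memory of the fading has no effect there.

Theorem~\ref{thm:main} follows from a test that can be applied to any given channel. Dividing~\eqref{eq:model} by $\sigma_z$, we assume $\sigma_z^2=1$ from now on, except in Theorem~\ref{thm:limits}(b) and its proof. Fix $0<D<Q$ and a maximizer $(a,\beta)$ of~\eqref{eq:RG}. The first-order conditions for maximizing $\eE\log\Sigma-\eE\log v$ over the ellipse $p\ge0$ give a multiplier $\lambda\ge0$ with
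\begin{equation}
\eta:=\eE\frac{G}{\Sigma}=\lambda a,\qquad
\mu:=\eE\frac{Gb}{v}=\lambda(a-\beta),\qquad \lambda p=0. \label{eq:kkt}
\end{equation}
Differentiation under the expectation is valid because $1/\Sigma$ and $b/v$ are uniformly bounded. Define
\begin{equation}
\theta=D\Big(\eE\frac{b^2}{v}+\lambda(a-\beta)^2\Big),\qquad
\Omega=\eE\frac{G^2}{v}+\lambda,\qquad
\Psi(\theta)=\inf_{\tau>0}\big\{\theta\tau+\eE(G^2-\tau)^+\big\}. \label{eq:theta}
\end{equation}

\begin{theorem}\label{thm:test}
Let $0<D<Q$. If $\theta\le1$ and $\Psi(\theta)\le\Omega$, then the Gaussian rate is exact at $D$.
\end{theorem}

For the last result let $R^*=\max_{0<d\le Q}\RG(d)$. As shown in Section~\ref{sec:achieve}, this is the largest Gel'fand--Pinsker rate of any jointly Gaussian choice, with no distortion constraint.

\begin{theorem}\label{thm:limits}
Let $G$ be Rayleigh.
\begin{enumerate}
\item[(a)] For all $P,Q,\sigma_z^2$, the maximum $R^*$ is attained at some $d^*<Q$. For every $D>d^*$, some pair $(R,D)$ with $R>R^*$ is achievable.
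\item[(b)] Fix $P,Q,D>0$ and let $\sigma_z^2\to0$. Then $R^*$ stays bounded, while the supremum of the rates achievable at distortion $D$ tends to infinity.
\end{enumerate}
\end{theorem}

Part (a), applied with $Q$ much smaller than $\sigma_z^2$, shows that $Q/2$ cannot be replaced by $Q$ in Theorem~\ref{thm:main}. Part (b) shows that the condition $D\le\delta\sigma_z^2$ cannot be dropped.

\section{Achievability Proof of Theorems~\ref{thm:main} and~\ref{thm:test}}\label{sec:achieve}
The scheme is Steinberg's~\cite{steinberg}, as used in~\cite[Lemma~1]{source}. We include a proof that covers our alphabets and fading processes.

\begin{lemma}\label{lem:achieve}
Let $(U,S,X)$ be independent of $(G,Z)$, with $S\sim\mathcal N(0,Q)$, $\eE X^2\le P$ and $I(U;S)<\infty$. Suppose that $\eE(S-\hat s(U))^2\le D$ for some function $\hat s$. Then $(R,D)$ is achievable whenever $0\le R<I(U;Y|G)-I(U;S)$.
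\end{lemma}
\begin{proof}
Choose $R'>I(U;S)$ and $R''$ with $R+R'<R''<I(U;Y|G)$. For each message draw $\lceil e^{nR'}\rceil$ codewords from $P_U^n$. The transmitter selects one of them with probability proportional to the likelihood of $\bS$ under $P_{S|U}^n$, and draws $\bX$ from $P_{X|U,S}^n$.

By the soft-covering lemma~\cite{cuff}, a uniformly chosen word from a random code of rate above $I(U;S)$, passed through $P_{S|U}^n$, has a law whose expected total variation distance from $P_S^n$ tends to zero. Up to a vanishing error, we may thus compute probabilities as if the codeword were chosen uniformly and $\bS$ were generated from it. The triples $(U_i,S_i,X_i)$ are then i.i.d.\ and independent of the fading.

The receiver looks for a unique codeword whose information density with $\bY$, given $G^n$, exceeds $nR''$. The selected word passes with probability tending to one, by the ergodic theorem. Any other word passes with probability at most $e^{-nR''}$. Both terminals apply $\hat s$ letter by letter. With probability tending to one they agree, the squared error is at most $n(D+\epsilon)$, and $\|\bX\|^2\le n(P+\epsilon)$.

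Replace $\bX$ by zero when the last bound fails. Replace a reconstruction by zero when its squared norm exceeds $n(\eE\hat s(U)^2+1)$, which also has vanishing probability. Fix a codebook for which all these exceptional events have vanishing probability. By Cauchy--Schwarz they add $o(n)$ to the expected squared error. Appending $\lceil n\epsilon/P\rceil$ idle symbols restores the power constraint at a cost $O(\epsilon)$ in rate and distortion.
\end{proof}

Take independent centered Gaussian variables $\hat S,T,X_0$ with variances $Q-D$, $D$ and $p$, and set
\begin{equation}
S=\hat S+T,\qquad X=a\hat S+\beta T+X_0,\qquad U=(\hat S,X_0). \label{eq:scheme}
\end{equation}
Then $I(U;S)=\frac12\log(Q/D)$, $\Var(Y|G)=\Sigma$ and $\Var(Y|U,G)=v$. Lemma~\ref{lem:achieve} gives every nonnegative rate below $\RG(D)$.

No other jointly Gaussian choice with $\Var(S|U)=D$ does better. Indeed, appending $X-\eE[X|U,S]$ to $U$ leaves $I(U;S)$ unchanged and cannot reduce $I(U;Y|G)$. Regressing $\eE[X|U]$ on $\hat S=\eE[S|U]$ then puts the centered input in the form~\eqref{eq:scheme}, with $\Var X_0\le p$.

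\section{Converse Proof of Theorem~\ref{thm:test}}\label{sec:conv}
\subsection{An entropy matrix}
Let $\bV\in\mathbb R^k$ have finite second moments and finite differential entropy. Put $\bV_t=\sqrt t\,\bV+\sqrt{1-t}\,\bN$, let $J(\bV_t)$ be its Fisher information matrix, and define
\[
A(\bV)=\int_0^1\frac{I-J(\bV_t)}{t}\,dt .
\]
The next lemma restates standard properties of Fisher information.

\begin{lemma}\label{lem:matrix}
The integral converges absolutely, and the following hold.
\begin{enumerate}
\item[(i)] $\tr A(\bV)=2h(\bV)-k\log 2\pi e$.
\item[(ii)] $A(\bV)\preceq\Cov(\bV)-I$.
\item[(iii)] If $CC^T\preceq I$, and $\bV'=C\bV+(I-CC^T)^{1/2}\bN'$ has finite entropy, then $A(\bV')\succeq CA(\bV)C^T$.
\item[(iv)] If $V_j=V_j^\circ+N^\circ$, where $N^\circ\sim\mathcal N(0,1)$ is independent of $(V_j^\circ,(V_i)_{i\ne j})$, then $A(\bV)_{jj}\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
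De Bruijn's identity reads $2\frac{d}{dt}h(\bV_t)=\tr(I-J(\bV_t))/t$. The entropy $h(\bV_t)$ is continuous at both ends of $[0,1]$: the upper limits follow from lower semicontinuity of relative entropy, and the lower limits from $h(\bV_t)\ge\max\{h(\sqrt t\,\bV),h(\sqrt{1-t}\,\bN)\}$. Integration gives (i).

Let $K_t=\Cov(\bV_t)$. The Cram\'er--Rao inequality gives
\[
I-J(\bV_t)\preceq I-K_t^{-1}\preceq K_t-I=t(\Cov(\bV)-I).
\]
This proves (ii). It also writes the integrand as a constant matrix minus a positive semidefinite matrix with integrable trace, which proves absolute convergence.

For (iii), the matrix $O=[\,C\ \ (I-CC^T)^{1/2}\,]$ has orthonormal rows, and $\bV'_t$ has the law of $O$ applied to $(\bV_t,\bN')$. Its score is the conditional expectation of $O$ applied to the score of $(\bV_t,\bN')$. Hence $J(\bV'_t)\preceq CJ(\bV_t)C^T+I-CC^T$, and we integrate.

For (iv), coordinate $j$ of $\bV_t$ contains an independent $\mathcal N(0,1)$ summand $\tilde N$. Coordinate $j$ of the score is $-\eE[\tilde N|\bV_t]$, so $J(\bV_t)_{jj}\le1$.
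\end{proof}

\subsection{An inequality for all gains at once}
In the next lemma, three numbers $x,y,z$ play the role of a covariance matrix. They bound the state entropy from above and the output entropy from \emph{below}.

\begin{lemma}\label{lem:key}
Fix $D,\tau>0$ and $\beta\in\mathbb R$, and let $b,v$ be as in~\eqref{eq:defs}. Let $\bS,\bX\in\mathbb R^n$ have finite second moments, with $h(\bS)$ finite, and let $L$ take finitely many values. Suppose that $(L,\bS,\bX)$ is independent of $(G^n,\bZ)$. Put $\bW=\bX-\beta\bS$. Then there are real numbers $x,y$ and $z\ge0$ such that
\begin{gather}
\begin{pmatrix}x+D&y\\y&z\end{pmatrix}\preceq\frac1n
\begin{pmatrix}\eE\|\bS\|^2&\eE\langle\bS,\bW\rangle\\ \eE\langle\bS,\bW\rangle&\eE\|\bW\|^2\end{pmatrix}, \label{eq:k1}\\
\frac2n h(\bS|L)\le\log(2\pi eD)+\frac xD+\tau z, \label{eq:k2}\\
\frac2n h(\bY|L,G^n)\ge\eE\log(2\pi ev)+\eE\frac{b^2x+2bGy+G^2z}{v}-z\,\eE(G^2-\tau)^+ . \label{eq:k3}
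\end{gather}
\end{lemma}
\begin{proof}
Each $h(\bS|L=l)$ is finite, and the claims are affine in $(x,y,z)$. It therefore suffices to treat constant $L$ and then average over its values. Let
\[
\bV=\big(\bS/\sqrt D,\ \sqrt\tau\,\bW+\bN\big)\in\mathbb R^{2n}.
\]
Then $h(\bV)\ge h(\bS/\sqrt D)+h(\bN)$. Write $A=A(\bV)$ and
\[
x_i=DA_{ii},\qquad y_i=\sqrt{D/\tau}\,A_{i,n+i},\qquad z_i=A_{n+i,n+i}/\tau .
\]
Let $x,y,z$ be their averages over $i$. Parts (iv), (ii) and (i) of Lemma~\ref{lem:matrix} give $z\ge0$, \eqref{eq:k1} and~\eqref{eq:k2}, respectively.

To prove~\eqref{eq:k3}, fix $G^n=g^n$. Put $b_i=1+\beta g_i$, $v_i=1+Db_i^2$ and $\tau_i=\max\{\tau,g_i^2\}$. Define
\[
\tilde\bV=\big(\bS/\sqrt D,\ (\sqrt{\tau_i}\,W_i+N_i)_{i\le n}\big),\qquad \tilde A=A(\tilde\bV).
\]
We apply Lemma~\ref{lem:matrix}(iii) to $\tilde\bV$ twice.

First take $B=\diag(I_n,(\sqrt{\tau/\tau_i})_{i\le n})$. The vector $B\tilde\bV+(I-B^2)^{1/2}\bN'$ has the law of $\bV$. Consequently,
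\begin{equation}
\tilde A\preceq A':=B^{-1}AB^{-1},\qquad \tr\tilde A\ge\tr A. \label{eq:two}
\end{equation}
The second inequality is data processing. Indeed, $h(\tilde\bV)-h(\bS/\sqrt D)-h(\bN)=I(\bW;\tilde\bV|\bS)$, and the same identity holds for the degraded observation $\bV$.

Next take the $n\times2n$ matrix $C$ whose only nonzero entries are
\[
C_{ii}=b_i\sqrt{D/v_i},\qquad C_{i,n+i}=g_i/\sqrt{\tau_iv_i}.
\]
The matrix $CC^T$ is diagonal, with entries $(Db_i^2+g_i^2/\tau_i)/v_i\le1$. Since $Y_i=b_iS_i+g_iW_i+Z_i$, the vector $C\tilde\bV+(I-CC^T)^{1/2}\bN'$ has the law of $(Y_i/\sqrt{v_i})_{i\le n}$. Therefore
\begin{align*}
2h(\bY|G^n=g^n)-\sum_i\log(2\pi ev_i)
&\stackrel{(a)}\ge\tr(C\tilde AC^T)=\tr\tilde A-\tr\big((I-C^TC)\tilde A\big)\\
&\stackrel{(b)}\ge\tr A-\tr\big((I-C^TC)A'\big)\\
&\stackrel{(c)}=\sum_i\Big(\frac{b_i^2x_i+2b_ig_iy_i+g_i^2z_i}{v_i}-(\tau_i-\tau)z_i\Big).
\end{align*}
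Here (a) uses Lemma~\ref{lem:matrix}(i) and (iii), and (b) uses~\eqref{eq:two} and $I-C^TC\succeq0$. Step (c) uses $A'_{ii}=x_i/D$, $A'_{i,n+i}=\sqrt{\tau_i/D}\,y_i$ and $A'_{n+i,n+i}=\tau_iz_i$. The numbers $x_i,y_i,z_i$ do not depend on $g^n$, and $\tau_i-\tau=(g_i^2-\tau)^+$. Averaging over $g^n$ proves~\eqref{eq:k3}.
\end{proof}

\subsection{Bounding the rate}
Take a sequence of $(n,R,D,\epsilon)$ schemes with $n\to\infty$ and $\epsilon\to0$. As suggested in~\cite{source}, we first quantize the reconstruction. Let $\Pi$ be the projection onto the centered ball of radius $\sqrt{nQ}$. Let $q$ be $\Pi$ followed by rounding to an $\epsilon\sqrt n$-net of that ball with at most $(1+2\sqrt Q/\epsilon)^n$ points. Put $L=(M,q(\bhS_{enc}))$.

The receiver recovers $L$ with error probability at most $2\epsilon$. Since $\epsilon\log(1/\epsilon)\to0$, Fano's inequality gives $H(L|\bY,G^n)=o(n)$. Because $\Pi$ is $1$-Lipschitz,
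\[
\|\bS-q(\bhS_{enc})\|\le\|\bS-\Pi\bS\|+\|\bS-\bhS_{dec}\|+2\sqrt{nQ}\,\mathbf 1\{\bhS_{dec}\ne\bhS_{enc}\}+\epsilon\sqrt n .
\]
Also $\eE\|\bS-\Pi\bS\|^2\le\Var(\|\bS\|^2)/(nQ)=2Q$. The left side thus has second moment at most $n(D+o(1))$, and the maximum entropy property gives
\begin{equation}
\tfrac2n h(\bS|L)\le\log(2\pi eD)+o(1). \label{eq:dist}
\end{equation}
The message is independent of $\bS$, and $L$ is independent of $G^n$. Hence
\begin{align}
nR&\le H(L|\bS)=H(L|G^n)-I(L;\bS)\notag\\
&\le h(\bY|G^n)-h(\bY|L,G^n)-h(\bS)+h(\bS|L)+o(n). \label{eq:fano}
\end{align}
Put $c'=\eE\langle\bS,\bX\rangle/n$. The maximum entropy property, followed by concavity of the logarithm, gives
\begin{equation}
\tfrac2n h(\bY|G^n)\le\eE\log\big(2\pi e(PG^2+2c'G+Q+1)\big)\le\eE\log(2\pi e\Sigma)+2\eta(c'-c). \label{eq:hy}
\end{equation}

Now fix $\tau>0$, apply Lemma~\ref{lem:key} with the maximizing $\beta$, and write $\alpha=a-\beta$. Evaluating~\eqref{eq:k1} on the vector $(-\alpha,1)$ yields
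\[
\alpha^2(x+D)-2\alpha y+z\le\tfrac1n\eE\|\bX-a\bS\|^2\le P-2ac'+a^2Q=\alpha^2D+p-2a(c'-c).
\]
Multiply by $\lambda$ and use~\eqref{eq:kkt} to get
\begin{equation}
2\eta(c'-c)\le-\lambda(\alpha^2x-2\alpha y+z). \label{eq:power}
\end{equation}
Since $0\le\theta\le1$, we may bound $h(\bS|L)$ by $\theta$ times~\eqref{eq:k2} plus $1-\theta$ times~\eqref{eq:dist}. Inserting this bound, \eqref{eq:k3}, \eqref{eq:hy} and~\eqref{eq:power} into~\eqref{eq:fano} gives
\begin{align*}
2R\le2\RG(D)&+x\Big(\frac\theta D-\eE\frac{b^2}v-\lambda\alpha^2\Big)+2y(\lambda\alpha-\mu)\\
&+z\big(\theta\tau+\eE(G^2-\tau)^+-\Omega\big)+o(1).
\end{align*}
The coefficients of $x$ and $y$ vanish by~\eqref{eq:theta} and~\eqref{eq:kkt}. By~\eqref{eq:k1}, $0\le z\le(\sqrt P+|\beta|\sqrt Q)^2$ for every $\tau$ and $n$. Since $\Psi(\theta)\le\Omega$, we can choose $\tau$ to make the coefficient of $z$ smaller than any given positive number. Thus $R\le\RG(D)$. \hfill$\square$

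\section{Converse Proof of Theorem~\ref{thm:main}}\label{sec:range}
We verify the conditions of Theorem~\ref{thm:test} by bounding $\theta$ and $\Omega$ uniformly in $P$ and $Q$.

\begin{lemma}\label{lem:theta}
If $D\le Q/2$, then $\theta\le\sqrt{D/2}$.
\end{lemma}
\begin{proof}
We have $\eE[b^2/v]=\eE[b/v]+\beta\mu$. By~\eqref{eq:kkt}, $\lambda(a-\beta)^2=(a-\beta)\mu$ and $a\mu=(a-\beta)\eta$. With $u=\sqrt D\,b$ and $w=\sqrt D(1+aG)$, it follows that
\[
\theta=D\,\eE\Big[\frac bv+\frac{(a-\beta)G}{\Sigma}\Big]=\sqrt D\ \eE\Big[\frac{u}{1+u^2}+\frac{w-u}{\Sigma}\Big].
\]
Since $Q-D\ge D$, \eqref{eq:defs} gives $\Sigma\ge1+u^2+w^2$. Moreover,
\[
\max_{w\in\mathbb R}\frac{w-u}{1+u^2+w^2}=\frac{\sqrt{1+2u^2}-u}{2(1+u^2)}>0 .
\]
The integrand in the last expression for $\theta$ is therefore at most $(u+\sqrt{1+2u^2})/(2+2u^2)$. This is at most $1/\sqrt2$, because $2u\sqrt{1+2u^2}\le1+u^2(1+2u^2)$ implies $(u+\sqrt{1+2u^2})^2\le2(1+u^2)^2$.
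\end{proof}

\begin{lemma}\label{lem:omega}
There is a $\kappa>0$, depending only on the law of $G$, such that $\Omega\ge\kappa$ whenever $D\le1$ and $D<Q$.
\end{lemma}
\begin{proof}
Let $\eE'$ and $\pP'$ denote conditioning on $G\ne0$. The event $G=0$ contributes to~\eqref{eq:RG} an amount that does not depend on $(a,\beta)$. Put $r=\Sigma-v$, a nonnegative polynomial in $G$ of degree at most two.

Comparing the maximizer with $(0,0)$ shows that $r$ is not $\pP'$-almost surely zero. The pair $(a,0)$ is also feasible. It replaces $v$ by $1+D$ and $r$ by $r+\beta^2DG^2$. Hence, with $u_0=1/(1+D)\ge1/2$,
\[
\eE'\log(1+r/v)\ge\eE'\log(1+ru_0).
\]
Put $f(r)=r/(1+ru_0)$. The tangent bound $\log(1+r/v)\le\log(1+ru_0)+f(r)(1/v-u_0)$ then gives
\begin{equation}
\eE'[f(r)/v]\ge\tfrac12\eE'f(r). \label{eq:tangent}
\end{equation}

The variables $(c_0+c_1G+c_2G^2)/(1+G^2)$ form a finite-dimensional space of bounded variables. Under $\pP'$ we therefore have $\|\cdot\|_\infty\le K\|\cdot\|_1$ on this space, with $K$ depending only on the law of $G$. Let $\bar r=r/(1+G^2)$ and $m=\|\bar r\|_\infty>0$. As $f$ is increasing and concave with $f(0)=0$,
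\[
\frac{\bar r}{m}f(m)\le f(r)\le(1+G^2)f(m).
\]
Substitution in~\eqref{eq:tangent} yields $\eE'[(1+G^2)/v]\ge1/(2K)$. Choose $g_0>0$ with $\pP'(|G|<g_0)\le1/(4K)$. Since $1/v\le\mathbf 1\{|G|<g_0\}+G^2/(g_0^2v)$, we obtain
\[
\Omega\ge\eE\frac{G^2}v\ge\frac{\pP(G\ne0)}{4K(1+g_0^{-2})}=:\kappa. \qedhere
\]
\end{proof}

\noindent\textbf{General fading:} The function $\Psi$ is nondecreasing, and $\Psi(\theta)\to0$ as $\theta\to0$ because $\eE G^2<\infty$. Choose $\delta\in(0,1]$ with $\Psi(\sqrt{\delta/2})\le\kappa$. Lemmas~\ref{lem:theta} and~\ref{lem:omega} and Theorem~\ref{thm:test} prove the first claim of Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Rayleigh fading:} Let $D\le\frac12\min\{Q,1\}$, so that $\theta\le1/2$ by Lemma~\ref{lem:theta}. The variable $G^2$ is exponential with mean one, and the choice $\tau=\log2$ gives
\[
\Psi(\theta)\le\tfrac12(1+\log2)<0.847 .
\]
It remains to show that $\Omega\ge0.847$.

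We first show that $t:=-\beta$ lies in $(0,1)$. Since $\eta>0$, \eqref{eq:kkt} gives $\lambda>0$ and $a>0$. If $\beta\ge0$, then $b\ge1$ and $v<\Sigma$, so $\mu>\eta\ge\lambda(a-\beta)$, contradicting~\eqref{eq:kkt}. Hence $t>0$ and $\mu>0$. Let $\varphi(b)=b/(1+Db^2)$, an odd function. Then
\[
\mu=\frac2{t^3}\int_0^\infty\omega(u)\,\varphi(1-u)\,du,\qquad \omega(u)=u^2e^{-u^2/t^2}.
\]
If $t\ge1$, then $\omega(1+u)\ge\omega(1-u)$ for $0<u<1$, because $2\log\frac{1+u}{1-u}\ge4u\ge4u/t^2$. Pairing the points $1\pm u$ would give $\mu<0$. Thus $t<1$.

The moments $\eE G=\sqrt\pi/2$, $\eE G^2=1$, $\eE G^3=3\sqrt\pi/4$ and $\eE G^4=2$ are used next. Jensen's inequality, under the law weighted by $G^2$, gives
\[
\eE\frac{G^2}v\ge\frac1{1+Dm(t)},\qquad m(t):=\eE[G^2b^2]=1-\tfrac32\sqrt\pi\,t+2t^2 .
\]

Suppose that $1/3\le t<1$. By convexity, $m(t)\le\max\{m(1/3),m(1)\}<0.35$. Hence $\Omega\ge1/1.175>0.85$.

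Suppose that $0<t<1/3$. We have $\varphi(b)\ge\frac23b$ on $[0,1]$ and $\varphi(b)\ge b$ for $b<0$. Also $\eE[G(-b)^+]\le\frac13\eE[G^2\mathbf 1\{G>3\}]=\frac{10}3e^{-9}<0.001$. Therefore
\[
\mu\ge\tfrac23\big(\eE[Gb]-\tfrac12\eE[G(-b)^+]\big)\ge\tfrac23(0.885-t).
\]
By~\eqref{eq:kkt} and~\eqref{eq:theta}, $D\mu^2/\lambda\le\theta\le1/2$, so $\lambda\ge2D\mu^2$. It follows that
\[
\Omega\ge1-D\big[m(t)-\tfrac89(0.885-t)^2\big].
\]
The bracket is convex in $t$. It is below $0.304$ at $t=0$ and below $0.07$ at $t=1/3$. Hence $\Omega\ge0.848$, and Theorem~\ref{thm:main} is proved. \hfill$\square$

\medskip
\noindent\textbf{Comparison with the covariance bound:} The converse in~\cite{source} bounds $h(S|\hat S,Y,G)$ by a linear estimation error. The value used there is that error when $\rho_1^2+\rho_2^2=1$. In general the input has a part of power $w=P(1-\rho_1^2-\rho_2^2)$ that is uncorrelated with $S$ and $\hat S$, and the error is $D(1+G^2w)/(v+G^2w)$. Moving power $w$ out of $a\hat S$ changes twice the resulting bound by
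\[
w\big(\eE[G^2(1-1/v)]-\lambda\big)+o(w).
\]
For Rayleigh fading, as $P\to\infty$ we have $|\beta|<1$, $a\to\infty$ and $\lambda=\eta/a\to0$. The change is then positive, so at large power the covariance bound strictly exceeds the true rate $\RG(D)$.

\section{Proof of Theorem~\ref{thm:limits}}\label{sec:limits}
\subsection{Hiding the sign of large reconstructions}
In the coordinates~\eqref{eq:rho}, with $d$ in place of $D$,
\[
c=\sqrt P\big(\rho_1\sqrt{Q-d}+\rho_2\sqrt d\big),\qquad v=1+\big(\sqrt d+\rho_2\sqrt P\,G\big)^2 .
\]
The objective in~\eqref{eq:RG} is continuous on $\{\rho_1^2+\rho_2^2\le1\}\times(0,Q]$ and tends to $-\infty$ uniformly as $d\to0$. So $R^*$ is attained. It is positive, as the choice $d=Q$, $\rho_2=0$ shows.

No maximizer has $d=Q$. At $d=Q$ and $|\rho_2|=1$ the rate is zero. At $d=Q$ and $|\rho_2|<1$, take $\rho_1=\sqrt{1-\rho_2^2}$ and lower $d$ by $\epsilon$. Since $\eE[G/\Sigma]>0$, the change in $c$ raises the objective by order $\sqrt\epsilon$, while all other changes are $O(\epsilon)$.

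Thus $d^*<Q$. At this point $p=0$ by~\eqref{eq:kkt}, so in~\eqref{eq:scheme} we may take $U=\hat S\sim\mathcal N(0,Q-d^*)$. Keep $S$ and $X$ unchanged, fix $\ell>0$, and replace $U$ by
\[
U'=\begin{cases}U,&|U|\le\ell,\\ |U|,&|U|>\ell.\end{cases}
\]
The estimate $U\mathbf 1\{|U|\le\ell\}$ is a function of $U'$. Its distortion is $d^*+\eE[U^2\mathbf 1\{|U|>\ell\}]$, which is below $D$ for large $\ell$. By the chain rule,
\begin{equation}
I(U';Y|G)-I(U';S)=R^*+H(U|U',Y,G)-H(U|U',S). \label{eq:gain}
\end{equation}

Let $\mathsf h(\gamma)$ be the conditional entropy of a uniform sign observed in Gaussian noise at signal-to-noise ratio $\gamma$. It is decreasing in $\gamma$. Up to constant factors, it lies between the minimum error probability and the Bhattacharyya coefficient $e^{-\gamma/2}$. Hence $\log\mathsf h(\gamma)\sim-\gamma/2$ as $\gamma\to\infty$.

Given $U'=u>\ell$, the variable $U$ is uniform on $\{-u,u\}$. Since $S=U+T$ and $Y=(1+aG)U+bT+Z$, the difference of the two entropies in~\eqref{eq:gain}, given $U'=u$, is
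\begin{equation}
\eE\,\mathsf h\big(u^2k(G)\big)-\mathsf h(u^2/d^*),\qquad k(g)=\frac{(1+ag)^2}{1+d^*(1+\beta g)^2}. \label{eq:diff}
\end{equation}
Now $k(0)=1/(1+d^*)<1/d^*$, and the Rayleigh law charges every interval $(0,g)$. So there is a $k_0\in(0,1/d^*)$ with $\pP(k(G)\le k_0)>0$. The first term of~\eqref{eq:diff} is at least $\pP(k(G)\le k_0)\,\mathsf h(k_0u^2)$, which exceeds the second for all large $u$.

For large $\ell$, the rate in~\eqref{eq:gain} is therefore strictly above $R^*$. Lemma~\ref{lem:achieve} completes the proof of (a).

\subsection{A Cantor set precoder}
Since $v\ge db^2$ and $|c|\le\sqrt{PQ}$,
\[
2R^*\le\eE\log\frac{(\sqrt P\,G+\sqrt Q)^2+\sigma_z^2}{Q}-\inf_\beta\eE\log(1+\beta G)^2 .
\]
The density of $\log G$ is at most one. For $\epsilon\le1/2$, the event $|1+\beta G|<\epsilon$ confines $\log G$ to an interval of length at most $3\epsilon$. Its probability is thus at most $3\epsilon$ for every $\beta$. The infimum above is finite, and $R^*$ is bounded as $\sigma_z^2\to0$.

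For the construction we use a self-similar set, a device applied to interference channels in~\cite{wsv}. Let $\mathcal K=\{\sum_{j\ge1}e_j4^{-j}:e_j\in\{0,1\}\}$. Then $\mathcal K\times\mathcal K$ is a scaled copy of the four-corner Cantor set. By Besicovitch's projection theorem, the orthogonal projection of that set in almost every direction has Lebesgue measure zero (see~\cite{ps}). Hence $2\mathcal K+(1+g)\mathcal K$ is a null set for almost every $g$.

Choose $\Delta>0$ with $\Delta^2\le\min\{D,P/2\}$, and let $F=\lfloor S/\Delta\rfloor$. Splitting each base-$4$ digit of $S/\Delta-F$ into two bits gives
\[
S=\Delta(F+2\xi+\zeta),\qquad \xi,\zeta\in\mathcal K .
\]
Let $X_0\sim\mathcal N(0,P/2)$ be independent of $S$, and set
\[
U=(F,X_0),\qquad X=X_0+\Delta\zeta,\qquad \hat s(U)=\Delta F .
\]
The power and distortion constraints hold. The quantity $I(U;S)=H(F)$ is finite and does not depend on $\sigma_z^2$.

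Given $G=g$, the noiseless output is
\[
Y_0=gX_0+\Delta F+\Delta\big(2\xi+(1+g)\zeta\big).
\]
For almost every $g>0$, it lies in a null set determined by $U$. Its marginal law has a density, because of the independent summand $gX_0$. The joint law of $(U,Y_0)$ is therefore singular to the product of its marginals, and $I(U;Y_0|G=g)=\infty$. Lower semicontinuity of mutual information and Fatou's lemma give $I(U;Y|G)\to\infty$ as $\sigma_z^2\to0$. Lemma~\ref{lem:achieve} completes the proof of (b). \hfill$\square$

\medskip
\noindent\textbf{Numerical Example:} The example in~\cite{source} has Rayleigh fading, $P=2.5$ and $Q=\sigma_z^2=1$. Theorem~\ref{thm:main} covers $D\le1/2$. A rough quadrature, on which no proof depends, gives $\RG(1/4)\approx0.22$ bit and $\RG(1/2)\approx0.59$ bit. These values agree with the fading curve in~\cite[Fig.~2]{source}, which appears to use constant power. On that reading, the curve is optimal up to $D=1/2$ for a transmitter that does not know the fading. Beyond its peak near $D=0.85$, such a transmitter can exceed the peak rate.

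\section{Conclusion}
When only the receiver knows the fading, Gaussian coding is optimal at every power provided that the common reconstruction is accurate relative to both the state and the noise. For Rayleigh fading, $D\le\frac12\min\{Q,\sigma_z^2\}$ suffices, and non-Gaussian codes show that neither of the two restrictions can be removed. We do not claim that the constants $1/2$ are the best possible. The exact threshold, and the trade-off above it, remain open.

\begin{thebibliography}{99}
\bibitem{gp} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channels with random parameters,'' \emph{Probl. Contr. Inform. Theory}, vol.~9, no.~1, pp. 19--31, 1980.
\bibitem{costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, pp. 439--441, 1983.
\bibitem{sutivong} A.~Sutivong, M.~Chiang, T.~M. Cover, and Y.-H. Kim, ``Channel capacity and state estimation for state-dependent Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp. 1486--1495, 2005.
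\bibitem{steinberg} Y.~Steinberg, ``Coding and common reconstruction,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, pp. 4995--5010, 2009.
\bibitem{bc} V.~Ramachandran, M.~Sreenivasan, S.~R.~B. Pillai, and V.~M. Prabhakaran, ``State-dependent Gaussian broadcast channel with common state reconstructions,'' in \emph{Proc. ISITA}, 2018, pp. 658--662.
\bibitem{source} V.~Ramachandran, ``State-dependent fading Gaussian channel with common reconstruction constraints,'' arXiv:2601.02802, 2026.
\bibitem{bb} A.~Bennatan and D.~Burshtein, ``On the fading paper achievable region of the fading MIMO broadcast channel,'' arXiv:cs/0610021, 2006.
\bibitem{zkl} W.~Zhang, S.~Kotagiri, and J.~N. Laneman, ``Writing on dirty paper with resizing and its application to quasi-static fading broadcast channels,'' arXiv:0704.2786, 2007.
\bibitem{rs} S.~Rini and S.~Shamai, ``On capacity of the writing onto fast fading dirt channel,'' arXiv:1606.06039, 2016.
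\bibitem{khisti} A.~Khisti, U.~Erez, A.~Lapidoth, and G.~W. Wornell, ``Carbon copying onto dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~5, pp. 1814--1827, 2007.
\bibitem{cc} E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, pp. 373--405, 2009.
\bibitem{ajn} V.~Anantharam, V.~Jog, and C.~Nair, ``Unifying the Brascamp--Lieb inequality and the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~12, 2022.
\bibitem{shenfeld} Y.~Shenfeld, ``Matrix displacement convexity along density flows,'' arXiv:2307.13618, 2023.
\bibitem{cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp. 7071--7096, 2013.
\bibitem{wsv} Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, pp. 256--279, 2015.
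\bibitem{ps} Y.~Peres and B.~Solomyak, ``How likely is Buffon's needle to fall near a planar Cantor set?'' \emph{Pacific J. Math.}, vol.~204, no.~2, pp. 473--496, 2002.
\end{thebibliography}
\end{document}
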